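# Robust Logistic Regression with Isotropic Designs: Sub-Gaussian Tails Are the Statistical Query Threshold for Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression with a unit-norm parameter, a known smooth link and an unknown isotropic design in $\mathbb R^p$, when an adversary adds $\lambda n$ outliers to $n$ samples. Suppose the one-dimensional projections of the design have $L^q$ norm at most $K_q\sqrt q$ for even $q\ge4$, where $K_q\ge2$ is nondecreasing and $K_4<\infty$. With enough samples, the minimax error is $\Theta(\lambda)$ whatever the tails. We give a polynomial-time algorithm that uses $\tilde O(p/\lambda^2)$ samples and has error $O(\lambda\inf_qK_q\lambda^{-1/q})$. When all $K_q$ are finite, we prove a matching statistical query lower bound at every polynomial sample size, for small $\lambda$ and large $p$. Among these classes, efficient statistical query algorithms attain $O(\lambda)$ exactly on the sub-Gaussian ones. For sub-exponential designs, their optimal error is $\Theta(\lambda\sqrt{\log(1/\lambda)})$.

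## 1 Introduction

A few samples with large covariates can ruin logistic regression. Feng, Xu, Mannor and Yan [1] proposed an efficient estimator for $n$ authentic samples mixed with $\lambda n$ arbitrary outliers. They stated an error bound with leading term $O(\lambda)$ under a sub-Gaussian design. No estimator can beat order $\lambda$, so we ask whether the assumption on the design can be weakened.

Statistically it can: a fourth moment suffices (Proposition 1). We show that for efficient statistical query (SQ) algorithms it cannot, and we determine the price of heavier tails. Table 1 gives examples.

**Table 1:** Order of the optimal error for isotropic designs, small $\lambda$ and large $p$. The last column is attained in polynomial time and is optimal in the SQ model at every fixed polynomial sample size.

| Tails of projections | Unrestricted | Efficient |
|---|---|---|
| sub-Gaussian | $\lambda$ | $\lambda$ |
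| sub-exponential | $\lambda$ | $\lambda\sqrt{\log(1/\lambda)}$ |
| $\exp(-ct^\alpha)$, $0<\alpha\le2$ | $\lambda$ | $\lambda\log^{1/\alpha-1/2}(1/\lambda)$ |

The first row also needs a proof. Lemmas 3 and 4 of [1] are proved for exactly Gaussian covariates, and the correlation gap in Lemma 4 controls the *squared* error. We therefore do not rely on the bound stated there.

The lower bound works as follows. Outliers at distance $r$ along a hidden direction can conceal a parameter shift of order $\lambda r$, but they add variance of order $\lambda r^2$. We remove the same amount from the design. Isotropy forces the design to recover this variance elsewhere. We place it in a component of mass about $\lambda$ that is stretched by $r$ in *every* direction. Further outliers then bury this component under a spherical Gaussian with random labels. The component contributes about $\lambda^{1/q}r\sqrt q$ to the $L^q$ norm, so it is admissible when $r\lesssim K_q\lambda^{-1/q}$ for all $q$. Only the excess over Gaussian moment growth matters.

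## 2 Related Works

Robust gradient methods give error $O(\sqrt\lambda)$ for logistic regression under moment assumptions [5]. Nearly linear rates are known for generalized linear models with Gaussian covariates [6]. For noiseless halfspaces, which we do not treat, $O(\lambda)$ is known under isotropic log-concave designs [7].

The closest algorithms concern linear regression. Pensia, Jog and Loh [4] filter the covariates and obtain $O(\lambda^{1-1/q})$ for isotropic designs with $q$ moments, and $O(\lambda\sqrt{\log(1/\lambda)})$ for Gaussian ones. Their adversary may also delete samples. Diakonikolas, Kane, Pensia and Pittas [3] obtain $O(\lambda)$ for Gaussian covariates and added outliers. Our algorithm combines covariate filtering with the multi-directional filter and low-dimensional search of [2, 3]. It needs neither symmetry nor knowledge of the design's law. The statistical rate $\lambda$ is familiar from depth-based regression [15].

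Our lower bound uses the hidden-direction method and the Legendre moment corrections of Diakonikolas, Kane and Stewart [8]. SQ barriers are known for linear regression with unknown covariance and subquadratically many samples [9, 11], for sub-Gaussian mean estimation [10], and for beating order $\lambda$ when only responses are corrupted [12]. The barrier in Table 1 lies above order $\lambda$ although the covariance is known exactly, outliers are only added, and the sample size is an arbitrary polynomial. To our knowledge, both this barrier and the matching rate are new.

## 3 Robust Logistic Regression with an Unknown Design

### 3.1 Problem Setup

An inlier $(x,y)\in\mathbb R^p\times\{\pm1\}$, $p\ge2$, satisfies
$$\mathbb P\{y=1\mid x\}=F(\langle\beta^*,x\rangle),\qquad\|\beta^*\|=1.$$
The link $F$ is known, satisfies $F(-t)=1-F(t)$, and has a continuous, positive, bounded derivative. This covers both models of [1]: the logistic model with Gaussian noise inside the link, and $y=\operatorname{sign}(\langle\beta^*,x\rangle+v)$ with Gaussian $v$ of positive variance. Write $\theta=2F-1$.

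**Definition 1 (Design class).** Let $2\le K_4\le K_6\le\dots\le\infty$ with $K_4<\infty$, and let $0\le\Delta\le1/2$. The class $\mathcal D(K,\Delta)$ contains all laws of $x$ such that
$$\|\mathbb Exx^\top-I\|\le\Delta,\qquad(\mathbb E\langle u,x\rangle^q)^{1/q}\le K_q\sqrt q$$
for all unit $u$ and even $q\ge4$. For $0<\lambda\le1/2$, define
$$R(\lambda)=\inf_{q=4,6,\dots}K_q\lambda^{-1/q}.$$

The class is isotropic if $\Delta=0$ and sub-Gaussian if $\sup_qK_q<\infty$.

For upper bounds, the adversary sees $n$ independent inliers and adds at most $\lambda n$ outliers. We write $N$ for the total sample size, and $\mathcal I,\mathcal O$ for the index sets of inliers and outliers.

For lower bounds, the data have a *$\lambda$-corrupted distribution* $Q$, meaning that $(1+\lambda)Q$ is at least the inlier law as a measure. A large independent sample from $Q$ has outlier ratio at most $2\lambda$ with high probability, so the upper bounds apply to it too.

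An SQ algorithm adaptively submits functions $f(x,y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $\eta=\mathbb E_Qf$ with error at most $\max\{1/n,\sqrt{\eta(1-\eta)/n}\}$, the accuracy of $n$ samples [13].

Unless stated otherwise, $c,C>0$ depend only on $F$ and $K_4$.

### 3.2 Lower Bound

**Theorem 1.** *Let $k\ge1$ be an integer and let $0<\gamma<1$. Suppose that*
$$r:=\min\left\{\max\left(R(\lambda),\sqrt{\Delta/\lambda}\right),\ \frac{\lambda^{-1/(2k)}}{8(2k+1)^5}\right\}\ge2.\tag{1}$$
*Let $p\ge p_0(\lambda,k,\gamma,F)$, and consider any algorithm making at most $2^{p^{\gamma/(2k+2)}}$ queries to $\mathrm{VSTAT}(p^{k+1-\gamma})$. There are a design in $\mathcal D(K,\Delta)$, a unit $\beta^*$, a $\lambda$-corrupted distribution and a valid oracle for which*
$$\|\hat\beta-\beta^*\|\ge c\lambda r$$
*with probability at least $0.9$. The constant $c$ depends only on $F$.*

### 3.3 Algorithm

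The algorithm uses an even $q\ge4$, an integer $m\in[q,q^2]$ and a number $\rho\ge1$ such that
$$\mathbb E\|\Pi_Vx\|^q\le\lambda(\rho\sqrt m)^q\quad\text{whenever }\dim V\le m.\tag{2}$$
Here $\Pi_V$ is the orthogonal projection onto $V$. Section 8 chooses these parameters from the design class. Put
$$B=100\rho,\qquad b=B\sqrt m,\qquad T=B\sqrt{2p},$$
and let $\psi_h(t)=\max(-h,\min(t,h))$. The constants $a$ and $\bar\mu$ below depend only on $F,K_4$ and are fixed in Section 7.

**Algorithm 1.** If $p\le m$, set $V=\mathbb R^p$ and $w_i=1$, and go to Step 3.

1. Set $w_i=\mathbf 1\{\|x_i\|\le T\}$.
2. Let $V$ be spanned by the top $m$ eigenvectors of $M=\frac1N\sum_iw_ix_ix_i^\top$. If the $m$-th eigenvalue exceeds $1+\Delta+3\lambda B^2$, set
$$s_i=(\|\Pi_Vx_i\|^2-b^2)_+,\qquad w_i\leftarrow w_i\Big(1-s_i\big/\max_{j:w_j>0}s_j\Big),$$
and repeat this step.
3. Build a $1/2$-net $\mathcal N$ of the unit sphere of $V$, of size at most $C^{\dim V}$. Start at $\beta=0$ and repeat the following $C\log(1/\lambda)$ times.
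   - For $u\in\mathcal N$, compute $G(u)=\frac1N\sum_i(y_i-\theta(\langle\beta,x_i\rangle))\psi_a(\langle u,x_i\rangle)$.
   - By linear programming, find $g_V\in V$ minimizing $\max_{u\in\mathcal N}|\langle u,g_V\rangle-G(u)|$.
   - Compute $g_\perp=\frac1N\sum_iw_i(y_i-\theta(\langle\beta,x_i\rangle))\Pi_{V^\perp}x_i$.
   - Replace $\beta$ by the projection of $\beta+(g_V+g_\perp)/\bar\mu$ onto the unit ball.
4. Output a unit vector $\hat\beta$ closest to $\beta$.

### 3.4 Performance Guarantee

Running times are in real arithmetic, with eigendecompositions and evaluations of $F$ available.

**Theorem 2.** *Let the design belong to $\mathcal D(K,\Delta)$, and let $n\ge C\lambda^{-2}p\log p\,\log^2(1/\lambda)$. Given $\lambda,K,\Delta,F$, Algorithm 1 runs in polynomial time. With probability at least $0.9$, for every choice of the outliers,*
$$\|\hat\beta-\beta^*\|\le C\left(\lambda R(\lambda)+\sqrt{\lambda\Delta}\right).$$

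**Corollary 1.** *Let $\Delta=0$. The lower bounds below concern algorithms making polynomially many queries to $\mathrm{VSTAT}(p^k)$, for sufficiently large $p$.*

1. *If $\sup_qK_q<\infty$, Algorithm 1 has error $O(\lambda)$.*
2. *If $\sup_qK_q=\infty$, then for all $k$ and $C'$, error $C'\lambda$ is impossible for sufficiently small $\lambda$.*
3. *If all $K_q$ are finite, then for every $k$ and $\lambda\le\lambda_0(K,k)$, the error is at least $c\lambda R(\lambda)$, with $c$ independent of $k$.*
4. *If $K_q=2q^{1/\alpha-1/2}$ with $0<\alpha\le2$, then $R(\lambda)=\Theta_\alpha(\log^{1/\alpha-1/2}(1/\lambda))$. For small $\lambda$, the bound in part 3 holds for all $k\le c_\alpha\log(1/\lambda)/\log\log(1/\lambda)$.*

**Remark 1.** For $k=1$ and small $\lambda$, the two theorems match for every $K$ and $\Delta$, since both $R(\lambda)\le K_4\lambda^{-1/4}$ and $\sqrt{\Delta/\lambda}$ are at most $\lambda^{-1/2}$. With subquadratic sample size, SQ error $O(\lambda)$ therefore also requires $\Delta=O(\lambda)$.

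These losses are purely computational.

**Proposition 1.** *If $n\ge p/\lambda^2$, an exponential-time estimator has error at most $C\lambda$ on $\mathcal D(K,\Delta)$ with probability at least $0.9$. No estimator has error below $c\lambda$ with probability above $1/2$ on all $\lambda$-corrupted distributions, at any sample size.*

Corollary 1 concerns classes defined by moments of projections. Further structure can remove the barrier, even when the tails are exponential.

**Corollary 2.** *For centered isotropic log-concave designs and $n\ge C\lambda^{-2}p\log p\,\log^4(1/\lambda)$, Algorithm 1 has error $O(\lambda)$ with probability at least $0.9$. Its running time is $\mathrm{poly}(n)\exp(O(\log^2(1/\lambda)))$.*

## 4 Conclusions

Among isotropic moment classes, the sub-Gaussian assumption of [1] is exactly what efficient SQ algorithms need for error $O(\lambda)$. The lower bound is unconditional within the SQ model, and is only evidence for hardness outside it. When some $K_q$ is infinite or $\Delta>0$, our bounds need not match at large sample exponents. The remaining sections give the proofs.

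## 5 Technical lemmas for proving Theorem 1

In this section and the next, constants depend only on $F$. Let $\phi$ be the standard normal density, and let $U_h$ be the uniform density on $[-h,h]$. Put $D=2k+1$. We write $\xi\equiv\xi'$ if two signed densities have the same moments of orders $0,\dots,D$.

**Tool: Legendre polynomials.** We use three classical bounds:

- $|P_j|\le1$ on $[-1,1]$;
- $|P_j(t)|\le(2|t|)^j$ for $|t|\ge1$;
- $|P_j^{(i)}(0)|\le j^i$, by V. Markov's coefficient inequality.

Given a signed density $\xi$, a degree $d$ and a scale $S$, set
$$h(t)=\sum_{j=0}^d(2j+1)P_j(t/S)\int P_j(t'/S)\xi(t')\,dt'.$$
By orthogonality, $hU_S$ and $\xi$ have the same moments through order $d$. We say that $h$ *represents* $\xi$ to degree $d$ at scale $S$. It satisfies
$$\sup_{[-S,S]}|h|\le(d+1)^2\max_{j\le d}\left|\int P_j(t/S)\xi(t)\,dt\right|.\tag{3}$$

With $r$ from (1), define
$$\varepsilon=\lambda/10,\qquad L=D^5r,\qquad W=U_r+(r/L)^2U_L.$$
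Then $W$ has mass $w_0\le2$ and second moment $2r^2/3$. Also, $\lambda(8L)^{2k}\le1$.

**Lemma 1.** *There is an even probability density $A_0\le2\phi$ with $A_0+\varepsilon W\equiv(1+\varepsilon w_0)\phi$. Its variance is $1-d_0$, where $0<d_0\le2\varepsilon r^2/3$.*

*Proof.* Let $h_0$ represent $W-w_0\phi$ to degree $D$ at scale $1$, and put $A_0=\phi-\varepsilon h_0U_1$. The odd coefficients vanish, so $h_0$ is even. For even $j\le2k$,
$$\left|\int P_j\,(W-w_0\phi)\right|\le2(2L)^{2k}+2\cdot4^k(1+k^k)\le4(2L)^{2k}.$$
Since $(2k+2)^2\le16^k$, (3) gives
$$\varepsilon|h_0|U_1\le2\varepsilon(8L)^{2k}\le1/5<\phi(1).$$
Hence $0\le A_0\le2\phi$. The moment identity holds by construction. It gives mass $1$ and $d_0=\varepsilon(2r^2/3-w_0)$, which is positive because $r\ge2$. □

The next lemma hides the labels. The outliers at scale $r$ cancel the first two moments. The much smaller mass at scale $L$ cancels the others, which keeps the constant independent of $k$.

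**Lemma 2.** *Let $\delta=c_1\lambda r$ for a sufficiently small $c_1>0$. Let $f(t)=F(z_0+z_1t)$ with $|z_0|\le\sqrt3$ and $|z_1|\le\delta$, and put $\bar f=\int fA_0$. Then $\bar f\ge F(-\sqrt3)/2$, and there is a function $\nu$ with*
$$0\le\nu\le2\varepsilon\bar fW,\qquad\int\nu=\varepsilon w_0\bar f,\qquad fA_0+\nu\equiv\bar f(1+\varepsilon w_0)\phi.$$

*Proof.* The bound on $\bar f$ follows from the symmetry of $A_0$ and the monotonicity of $F$. The signed density $\xi_0=(f-\bar f)A_0$ has mass zero, and $|\xi_0(t)|\le C\delta(1+|t|)\phi(t)$.

Let $h_1$ represent $\xi_0$ to degree $2$ at scale $r$. The constant terms of the Legendre polynomials contribute nothing, so (3) gives $|h_1|\le C\delta/r$ on $[-r,r]$.

The remainder $\xi_1=\xi_0-h_1U_r$ annihilates $1,t,t^2$. The coefficient bound and $D/L\le1/r$ give, for $j\le D$,
$$\left|\int P_j(t/L)\xi_1(t)\,dt\right|\le\frac{D^3}{L^3}\int|t|^3e^{|t|/r}|\xi_1(t)|\,dt\le\frac{C\delta r^2D^3}{L^3}.$$
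Let $h_2$ represent $\xi_1$ to degree $D$ at scale $L$. On $[-L,L]$,
$$|h_2|\le\frac{C\delta r^2D^5}{L^3}=C\frac\delta r\left(\frac rL\right)^2.$$
Set $\nu=\varepsilon\bar fW-h_1U_r-h_2U_L$. If $c_1$ is small, the two corrections together have absolute value at most $\varepsilon\bar fW$. Finally, $h_1U_r+h_2U_L\equiv\xi_0$. This gives the mass of $\nu$ and $fA_0+\nu\equiv\bar f(A_0+\varepsilon W)$. Now apply Lemma 1. □

We also need a conditional form of the hidden-direction bound of [8]. We include a proof by high moments, in the spirit of [14].

**Lemma 3.** *Under $Q_0$, let $z\sim\mathcal N(0,I_{p-1})$ be independent of a variable $\omega$. For unit $v\in\mathbb R^{p-1}$, let*
$$\frac{dQ_v}{dQ_0}(\omega,z)=\frac{H_\omega(\langle v,z\rangle)}{\phi(\langle v,z\rangle)},$$
*where $H_\omega$ is a probability density, $H_\omega\equiv\phi$, and $H_\omega\le\chi\phi$. Let $n=p^{k+1-\gamma}$ and $\ell=\lceil p^{\gamma/(2k+2)}\rceil$. If $p\ge p_0(\chi,k,\gamma)$, then for every query $f$, the value $\mathbb E_{Q_0}f$ is a valid $\mathrm{VSTAT}(n)$ answer for all but a $4^{-\ell}$ fraction of the $Q_v$.*

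*Proof.* Work in $L^2(Q_0)$ and put $\Lambda_v=dQ_v/dQ_0-1$. The Hermite expansion of $H_\omega/\phi-1$ starts at degree $2k+2$, and its squared norm is at most $\chi$. Thus
$$|\langle\Lambda_v,\Lambda_{v'}\rangle|\le\chi|\langle v,v'\rangle|^{2k+2}.$$
For independent uniform $v,v'$, we have $\mathbb E\langle v,v'\rangle^{2j}\le(j/(p-1))^j$.

Write $\eta_v=\mathbb E_{Q_v}f$, $\eta_0=\mathbb E_{Q_0}f$ and $\tilde f=f-\eta_0$. By Cauchy–Schwarz,
$$\mathbb E_v(\eta_v-\eta_0)^{2\ell}=\left\langle\mathbb E_v\Lambda_v^{\otimes2\ell},\tilde f^{\otimes2\ell}\right\rangle\le\|\tilde f\|^{2\ell}\left[\chi\left(\frac{2\ell(k+1)}{p-1}\right)^{k+1}\right]^\ell.$$
For large $p$, the bracket is at most $1/(16n)$. By Markov's inequality, outside a $4^{-\ell}$ fraction of $v$, the difference $\tau=|\eta_v-\eta_0|$ satisfies
$$4n\tau^2\le\|\tilde f\|^2\le\eta_0(1-\eta_0)\le\eta_v(1-\eta_v)+\tau.$$
So either $\tau\le1/n$ or $3n\tau^2\le\eta_v(1-\eta_v)$. In both cases the answer is valid. □

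## 6 Proof of Theorem 1

*Proof.* **The design.** If $r\le R(\lambda)$, put $\pi=2\varepsilon$. Otherwise $\lambda r^2\le\Delta$, and we put $\pi=0$. In both cases $\pi r^2<1$. Define
$$\kappa_0^2=\frac{1-\pi r^2}{1-\pi}\le1,\qquad\kappa_1=r.$$
If $\pi>0$, let $A_1\le2\phi$ be an even probability density with variance $1+d_1$, where
$$d_1=\frac{d_0(1-\pi r^2)}{\pi r^2}\in[0,1/3].$$
A suitable mixture of $\phi$ and $2\phi(t)\mathbf 1\{|t|>t_0\}$ has this variance. Here $t_0<0.7$ is the median of the absolute value of a standard normal, so the second density has variance at least $2-t_0^2>4/3$.

Fix a unit $v\in\mathbb R^{p-1}$. Draw $J\sim\mathrm{Bernoulli}(\pi)$ and then $t\sim A_J$. Independently, draw $s\sim U_{\sqrt3}$ and a standard Gaussian $g$ in $v^\perp$. With $\delta$ from Lemma 2, set
$$z=tv+g,\qquad x=(s,\kappa_Jz),\qquad\beta_v=(\sqrt{1-\delta^2},\,\delta v).$$

By symmetry, $\mathbb Exx^\top$ has no cross terms between the first coordinate, $v$ and $v^\perp$. The variance is $1$ in the first coordinate and on $v^\perp$. If $\pi=0$, the variance along $v$ is $1-d_0\in[1-\Delta,1]$. If $\pi>0$, it is
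$$(1-\pi r^2)(1-d_0)+\pi r^2(1+d_1)=1.$$

We next check the moments. Given $J$, the density of $z$ is at most twice the standard Gaussian density. Also, $\pi r^q\le K_q^q/5$ by the choice of $\pi$. Since $(q-1)!!\le(q/2)^{q/2}$ and $K_q\ge2$, every unit $u'$ satisfies
$$\mathbb E\langle u',\kappa_Jz\rangle^q\le2(1+\pi r^q)(q/2)^{q/2}\le K_q^q(q/2)^{q/2}.$$
Moreover, $|s|\le K_q\sqrt{q/2}$. For a unit $u=(u_1,u')$, Minkowski's inequality and $|u_1|+\|u'\|\le\sqrt2$ give $(\mathbb E\langle u,x\rangle^q)^{1/q}\le K_q\sqrt q$. The design therefore belongs to $\mathcal D(K,\Delta)$.

**The outliers.** We describe them in the coordinates $(J,s,t,y)$, always keeping $g$ independent and Gaussian. Let
$$f_{J,s,y}(t)=F\big(y(\sqrt{1-\delta^2}\,s+\delta\kappa_Jt)\big).$$

On $J=0$, the inlier density is $(1-\pi)U_{\sqrt3}(s)A_0(t)f_{0,s,y}(t)$. Add $(1-\pi)U_{\sqrt3}(s)\nu_{s,y}(t)$, with $\nu_{s,y}$ from Lemma 2. The values of $\bar f$ for the two labels sum to $1$, so the added mass is $(1-\pi)\varepsilon w_0$.

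On $J=1$, the inlier density is $\pi U_{\sqrt3}(s)A_1(t)f_{1,s,y}(t)$. Raise it to $2\pi U_{\sqrt3}(s)\phi(t)$ for each label. The added mass is $3\pi$.

The total added mass is at most $8\varepsilon<\lambda$. After normalization, we obtain a $\lambda$-corrupted distribution $Q_v$.

**Indistinguishability.** The law of $\omega=(J,s,y)$ under $Q_v$ does not depend on $v$. The conditional density of $t$ is $\phi$ on $J=1$. On $J=0$, it is
$$H_\omega=\frac{f_{0,s,y}A_0+\nu_{s,y}}{\bar f(1+\varepsilon w_0)}\equiv\phi.$$
The density $W$ is bounded and supported in $[-\lambda^{-1/2},\lambda^{-1/2}]$, so $H_\omega\le\chi\phi$ for some $\chi=\chi(\lambda,F)$. Every query on $(x,y)$ is a function of $(\omega,z)$ that does not depend on $v$. Hence Lemma 3 applies.

Draw $v$ uniformly, and let the oracle answer $\mathbb E_{Q_0}f$ whenever this is valid. Fix the algorithm's coins and consider the run in which all answers come from $Q_0$. A union bound over its at most $2^\ell$ queries shows that the actual run agrees with it with probability at least $1-2^{-\ell}$.

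The output of that run is independent of $v$. The last $p-1$ coordinates of the output lie on a fixed line, and the squared cosine between $v$ and this line has mean $1/(p-1)$. With probability $1-O(1/p)$, the distance from $\delta v$ to the line is therefore at least $\delta/2$. On both events, $\|\hat\beta-\beta_v\|\ge c_1\lambda r/2$. Averaging over the coins and fixing a suitable $v$ finishes the proof. □

## 7 Technical lemmas for proving Theorem 2

Lemmas 4 and 5 assume (2), $p>m$ and $n\ge Cm^2\lambda^{-2}p\log p$. Write $\tilde x=x\mathbf 1\{\|x\|\le T\}$ and $\mathcal E=\lambda\rho+\sqrt{\lambda\Delta}$.

**Lemma 4.** *With probability at least $0.95$, at most $\lambda n/m$ inliers have norm above $T$, and*
$$\Big\|\frac1n\sum_{\mathcal I}\tilde x_i\tilde x_i^\top-I\Big\|\le\Delta+\lambda\rho^2,\qquad\sup_{\dim V\le m}\frac1n\sum_{\mathcal I}(\|\Pi_V\tilde x_i\|^2-b^2)_+\le\lambda\rho^2.$$

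*Proof.* Split the coordinates into at most $2p/m$ blocks of size at most $m$. Minkowski's inequality in $L^{q/2}$ and (2) give $\mathbb E\|x\|^q\le\lambda(2p\rho^2)^{q/2}$. Thus $\mathbb P\{\|x\|>T\}\le\lambda100^{-q}$. Since $m\le2^q$, Markov's inequality gives the first claim with probability at least $0.99$.

For $\dim V\le m$, (2) also gives
$$\mathbb E(\|\Pi_Vx\|^2-b^2)_+\le b^{2-q}\,\mathbb E\|\Pi_Vx\|^q\le\lambda b^2100^{-q}\le\lambda\rho^2/500.\tag{4}$$
For unit $u$, it follows that
$$\mathbb E\langle u,x\rangle^2\mathbf 1\{\|x\|>T\}\le b^2\,\mathbb P\{\|x\|>T\}+\lambda\rho^2/500\le\lambda\rho^2/250.$$

Let $Z=\|\frac1n\sum_{\mathcal I}\epsilon_i\tilde x_i\tilde x_i^\top\|$, where the $\epsilon_i$ are independent random signs. Each matrix $\epsilon_i\tilde x_i\tilde x_i^\top$ has norm at most $T^2$ and matrix variance at most $3T^2/2$. The matrix Bernstein inequality [17] gives
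$$\mathbb EZ\le C\left(T\sqrt{\frac{\log p}n}+\frac{T^2\log p}n\right)\le\frac{\lambda\rho^2}{1000m}.$$
By symmetrization, the expected deviation of the empirical matrix from its mean is at most $2\mathbb EZ$. The map $t\mapsto(t-b^2)_+$ is $1$-Lipschitz, and $\operatorname{tr}\Pi_V\le m$. Symmetrization and contraction [19] therefore bound the expected uniform deviation of the scores by $4m\mathbb EZ$. By Markov's inequality, both deviations are at most $\lambda\rho^2/2$ with probability at least $0.98$. □

**Lemma 5.** *On the event of Lemma 4, Step 2 stops after at most $N$ updates. Its output satisfies*
$$\frac1n\sum_{\mathcal I}\big|w_i\langle u,x_i\rangle-\psi_b(\langle u,x_i\rangle)\big|\le C\mathcal E\quad\text{for all unit }u,\tag{5}$$
$$\frac1n\sum_{\mathcal O}w_i|\langle u,x_i\rangle|\le C\mathcal E\quad\text{for all unit }u\perp V.\tag{6}$$

*Proof.* In any update, $\frac1n\sum_{\mathcal I}w_is_i\le\lambda\rho^2$. On the other hand,
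$$\frac1n\sum_{\mathcal O}w_is_i\ge m(1+\Delta+3\lambda B^2)-m(1+\Delta+\lambda\rho^2)-\lambda b^2\ge m\lambda\rho^2.$$
The outliers thus lose at least $m$ times as much weight as the inliers, and at least one positive weight becomes zero. Including Step 1, we get $\sum_{\mathcal I}(1-w_i)\le2\lambda n/m$.

For $w\in[0,1]$, we have $|wt-\psi_b(t)|\le w(t^2-b^2)_+/b+(1-w)b$. The left side of (5) is therefore at most $\lambda\rho^2/b+2\lambda b/m\le C\lambda\rho$.

Similarly, $t^2\le b^2+(t^2-b^2)_+$ gives
$$\frac1n\sum_{\mathcal I}w_i\langle u,x_i\rangle^2\ge1-\Delta-2\lambda\rho^2-2\lambda B^2.$$
For $u\perp V$, the stopping rule bounds the corresponding sum over all samples by $(1+\lambda)(1+\Delta+3\lambda B^2)$. The outliers hence contribute at most $2\Delta+C\lambda\rho^2$. Cauchy–Schwarz gives (6). □

Define the population score $\Gamma(\beta)=\mathbb E(y-\theta(\langle\beta,x\rangle))x$. The next lemma uses only the covariance and fourth moment bounds.

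**Lemma 6.** *There are constants $0<\mu\le\bar\mu$ and $a\ge1$ with the following properties, for all $\|\beta\|\le1$ and $\|u\|\le1$.*

1. *$\Gamma(\beta)=H(\beta^*-\beta)$ for a symmetric matrix $H$ with $\mu I\preceq H\preceq\bar\mu I$.*
2. *$|\mathbb E(y-\theta(\langle\beta,x\rangle))\psi_a(\langle u,x\rangle)-\langle u,\Gamma(\beta)\rangle|\le\frac\mu8\|\beta-\beta^*\|$.*
3. *For each fixed $h\ge1$, with probability at least $0.99$, the inlier average of $(y-\theta(\langle\beta,x\rangle))\psi_h(\langle u,x\rangle)$ is within $Ch\sqrt{p/n}$ of its mean, uniformly in $\beta,u$.*

*Proof.* Take
$$H=\mathbb E\left[xx^\top\int_0^1\theta'(\langle\beta+t(\beta^*-\beta),x\rangle)\,dt\right],\qquad\bar\mu=3\|F'\|_\infty.$$
Let $t_1=28K_4^2$. The event that $|\langle\beta,x\rangle|$ or $|\langle\beta^*,x\rangle|$ exceeds $t_1$ has probability at most $3/t_1^2$. For unit $u$, Cauchy–Schwarz shows that this event contributes at most $4\sqrt3K_4^2/t_1\le1/4$ to $\mathbb E\langle u,x\rangle^2\ge1/2$. Part 1 follows with $\mu=\frac14\min_{|t|\le t_1}\theta'(t)$.

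For part 2, condition on $x$ and use $|\psi_a(t)-t|\le t^2/a$. The difference is at most
$$\frac Ca\,\mathbb E|\langle\beta-\beta^*,x\rangle|\langle u,x\rangle^2\le\frac Ca\|\beta-\beta^*\|.$$
It suffices to take $a$ large.

For part 3, the map $(t,t')\mapsto(y-\theta(t))\psi_h(t')$ is $Ch$-Lipschitz. Symmetrization and vector contraction [16] bound the expected uniform deviation by $Ch\,\mathbb E\|\frac1n\sum_{\mathcal I}\epsilon_ix_i\|\le Ch\sqrt{p/n}$. Apply Markov's inequality. □

## 8 Proof of Theorem 2

*Proof.* **Error under condition (2).** Suppose $n\ge Cm^2\lambda^{-2}p\log p$. Work on the events of Lemma 6 for $h=a$ and $h=b$, and on that of Lemma 4 if $p>m$. They depend only on the inliers and hold together with probability at least $0.9$.

Fix an iterate $\beta$, and put $d=\|\beta-\beta^*\|$. The summands of $G(u)$ are bounded by $2a$. Removing the outliers and replacing $N$ by $n$ therefore changes $G(u)$ by $O(\lambda)$. By Lemma 6,
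$$|G(u)-\langle u,\Gamma(\beta)\rangle|\le\mu d/8+C\lambda.$$
Compare $g_V$ with the candidate $\Pi_V\Gamma(\beta)$ in the linear program. The triangle inequality and the net each cost a factor of $2$, so
$$\|g_V-\Pi_V\Gamma(\beta)\|\le\mu d/2+C\lambda.\tag{7}$$

Now take a unit $u\perp V$ and consider $(N/n)\langle u,g_\perp\rangle$. The residuals $y_i-\theta(\langle\beta,x_i\rangle)$ are bounded by $2$. By (6) and (5), dropping the outliers and replacing $w_i\langle u,x_i\rangle$ by $\psi_b(\langle u,x_i\rangle)$ costs $C\mathcal E$. Passing to the expectation costs $Cb\sqrt{p/n}\le C\lambda\rho$. By (4), removing the clipping costs at most $2\lambda\rho^2/b$. Since $\|\Gamma(\beta)\|\le2\bar\mu$, we obtain
$$\|g_\perp-\Pi_{V^\perp}\Gamma(\beta)\|\le C\mathcal E.\tag{8}$$

Projection onto the unit ball does not increase the distance to $\beta^*$. By Lemma 6, (7) and (8), the next iterate has error at most
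$$\Big(1-\frac\mu{\bar\mu}\Big)d+\frac{\mu d}{2\bar\mu}+C\mathcal E=\Big(1-\frac\mu{2\bar\mu}\Big)d+C\mathcal E.$$
After $C\log(1/\lambda)$ iterations, the error is at most $C\mathcal E$. Step 4 at most doubles it. The running time is $C^m\mathrm{poly}(n)$.

**Choice of parameters.** Let $q_0$ be the smallest even integer that is at least $\max\{4,\log(1/\lambda)\}$. For $q>q_0$,
$$K_q\lambda^{-1/q}\ge K_{q_0}\ge K_{q_0}\lambda^{-1/q_0}/e.$$
The best $q\le q_0$ thus satisfies $K_q\lambda^{-1/q}\le eR(\lambda)$. Use this $q$, and set $m=q$ and $\rho=4K_q\lambda^{-1/q}$.

We verify (2) by Gaussian averaging, as in [20]. Let $g$ be a standard Gaussian in $V$, with $\dim V\le q$. Then
$$(q-1)!!\;\mathbb E\|\Pi_Vx\|^q=\mathbb E\langle g,x\rangle^q\le(K_q\sqrt q)^q\,\mathbb E\|g\|^q\le(K_q\sqrt q)^q(2q)^{q/2}.$$
Since $(q-1)!!\ge(q/2)!\ge(q/(2e))^{q/2}$, we get
$$\mathbb E\|\Pi_Vx\|^q\le(4K_q\sqrt q)^q=\lambda(\rho\sqrt m)^q.$$
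Finally, $\rho\le4eR(\lambda)$ and $m=O(\log(1/\lambda))$. These give the stated error, sample size and running time. □

**Remark 2.** Algorithm 1 also has an SQ implementation with $\mathrm{poly}(p/\lambda)$ queries of inverse-polynomial tolerance, so the dichotomy in Corollary 1 holds within one model. Store $w$ as a function of $x$, and use the update $w\leftarrow w(1-s/T^2)$. Estimate $M$ entrywise to operator-norm accuracy $\lambda\rho^2$, which the slack in Lemma 5 absorbs. The population bounds in Lemma 4 replace the empirical ones. Each update removes outlier mass at least $m\lambda\rho^2/T^2$, so there are $O(p)$ updates. In Step 3, estimate $G(u)$ and $g_\perp$ to accuracy $\lambda$. All queried functions are bounded by $\mathrm{poly}(p/\lambda)$.

## 9 Proof of Corollary 1

*Proof.* Part 1 follows from Theorem 2 and $R(\lambda)\le\sup_qK_q$. For the other parts, use Theorem 1 with $\gamma=1/2$. A valid answer for $\mathrm{VSTAT}(p^{k+1/2})$ is also valid for $\mathrm{VSTAT}(p^k)$.

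For every even $q'\ge4$, we have $R(\lambda)\ge\min\{K_{q'},\lambda^{-1/q'}\}$. If $K$ is unbounded, then $R(\lambda)\to\infty$ as $\lambda\to0$. Hence $r\to\infty$ in (1), which proves part 2.

If all $K_q$ are finite, then $2\le R(\lambda)\le K_{4k}\lambda^{-1/(4k)}$. So $r=R(\lambda)$ for small $\lambda$, which proves part 3.

For part 4, minimize $q^{1/\alpha-1/2}\exp(\log(1/\lambda)/q)$. Taking $q$ of order $\log(1/\lambda)$ is optimal up to a factor depending on $\alpha$. The equality $r=R(\lambda)$ holds whenever
$$2k\log\big(8(2k+1)^5R(\lambda)\big)\le\log(1/\lambda),$$
and this includes the stated range of $k$. □

## 10 Proof of Proposition 1

*Proof.* Run Steps 3 and 4 with $V=\mathbb R^p$. Then $g_\perp=0$, and (7) needs only Lemma 6 and $n\ge p/\lambda^2$. The recursion in Section 8 gives error $C\lambda$.

For the lower bound, use the standard Gaussian design, which belongs to every class. The inlier laws for $\beta$ and $\beta'$ have total variation distance at most $\|F'\|_\infty\|\beta-\beta'\|$. Choose two unit vectors at distance $\min\{1,\lambda/\|F'\|_\infty\}$. The pointwise maximum of their densities has mass at most $1+\lambda$, so its normalization is a $\lambda$-corrupted version of both. An estimate cannot be closer than half this distance to both parameters. □

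## 11 Proof of Corollary 2

*Proof.* Paouris' inequality [18] implies that a centered isotropic log-concave vector $X\in\mathbb R^m$ satisfies $(\mathbb E\|X\|^q)^{1/q}\le C(\sqrt m+q)$ for all $q\ge1$, with an absolute constant $C$. Projections preserve log-concavity and isotropy, so $K_4$ can be taken to be an absolute constant. Take $q=q_0$ and $m=q^2$. Since $\lambda^{-1/q}\le e$, condition (2) holds with an absolute constant $\rho$. The first part of Section 8 gives the result. □
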